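# Approximation by neural networks is not piecewise continuous

Claude

*Autonomous unpublished manuscript*

## Abstract

Kainen, Kůrková and Vogt proved that a best approximation by a network with $n$ hidden units cannot be selected continuously in $L_p$, $1<p<\infty$. We show that the obstruction survives when the selection may use $k$ continuous pieces, any number $m\ge n$ of units, and any additive tolerance. For perceptrons in two or more variables, with any non-polynomial activation of polynomial growth, we bound from below the factor that such a selection must lose. In $L_2$ it is at least $c\sqrt{n/(k(m-n+1))}$. For every finite or countable dictionary spanning more than $n$ dimensions in any normed space, a continuous $n$-term selection loses at least a Banach–Mazur distance to the cube. In $L_p$, $p\ge2$, this gives the best possible bound $(n+1)^{1/p}$.

*Keywords:* Nonlinear approximation; One-hidden-layer neural networks; Near-best approximation; Piecewise continuous selection; Ridge functions; Covering dimension; Banach–Mazur distance

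## 1. Introduction

A method of approximation assigns to each target a member of a prescribed family. For a one-hidden-layer network with units from a set $G$, the family is $\operatorname{span}_nG$, the set of linear combinations of at most $n$ members of $G$. One would like the method to be stable and its error to be close to the least possible.

Kainen, Kůrková and Vogt [9] found that these aims conflict. If $G$ is an infinite linearly independent subset of $L_p$, $1<p<\infty$, then no best approximation map into $\operatorname{span}_nG$ is continuous. For finite $G$ they also excluded continuous maps that are optimal up to an additive constant, or up to a factor sufficiently close to one. The additive result was developed in [10,11]. Christof and Kowalczyk [4] extended the result on exact best approximation to networks of any depth with non-dense image; see also [15]. Continuous near-best selections for general sets are studied in [19], and unions of planes in [2].

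The results just quoted for networks leave three remedies available. A method could accept a large constant factor in the error. It could use more units than the networks it competes with. It could also branch, as numerical algorithms do, and so be continuous only on each of several pieces. Counting branches as a measure of complexity goes back to Smale [17]. Topological lower bounds for worst-case errors over a class appear in [6] and, for adaptive measurements, in [20].

Here we allow all three remedies together. Suppose that a map with $k$ continuous pieces assigns to each $f\in L_p$ a perceptron network with $m\ge n$ units in $d\ge2$ variables. Suppose that its error is at most $C$ times the best error with $n$ units, plus a constant. Our main result, Theorem 4.4, says that
$$
C>1\qquad\text{and}\qquad C\ge c\,\frac{(n/k)^{1/\max(p,2)}}{(m-n+1)^{1/\min(p,2)}},
$$
with $c>0$ independent of $k,m,n$. Thus, when $m=n$, any fixed factor requires a number of pieces at least proportional to $n$. The activation can be any measurable non-polynomial function of polynomial growth, and linear independence is not assumed. The situation of [9] is $k=1$, $m=n$, $C=1$.

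Section 2 fixes notation and lists the standard results we use. Section 3 proves lower bounds in normed linear spaces, including a sharp one for countable dictionaries. Section 4 treats networks, and Section 5 comments on the scope of the results.

## 2. Preliminaries

All linear spaces are real. For a subset $Z$ of a normed space $X$, write $\|x-Z\|=\inf_{z\in Z}\|x-z\|$. A map is *$k$-piecewise continuous* if its domain is a union of $k$ sets, the *pieces*, such that its restriction to each piece is continuous. The pieces are arbitrary sets.

Let $Y,Z\subseteq X$ be non-empty. Call $C\ge0$ *admissible* if, for every compact $K\subseteq X$ and every $\varepsilon>0$, some $k$-piecewise continuous $\phi:K\to Y$ satisfies
$$
\|x-\phi(x)\|\le C\|x-Z\|+\varepsilon \tag{1}
$$
on $K$. Let $C_k(Y,Z)\in[0,\infty]$ be the infimum of the admissible numbers.

Suppose that $Y$ and $Z$ are invariant under multiplication by positive scalars, and that $C<C_k(Y,Z)$. Then no $k$-piecewise continuous map $X\to Y$ satisfies (1), however large $\varepsilon$ is. Nor does such a map on a neighborhood of zero satisfy (1) with $\varepsilon=0$. To see this, replace $\phi(x)$ by $\phi(ax)/a$, with $a$ large in the first case and small in the second.

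The *Banach–Mazur distance* $d(E,F)$ is the infimum of $\|T\|\|T^{-1}\|$ over isomorphisms $T:E\to F$. We write $S^{N-1}$ for the Euclidean unit sphere of $\mathbb R^N$, and put $S_hf=f(\cdot+h)$ and $\Delta_h=S_h-I$. For $1<p<\infty$, set
$$
q=\max(p,2),\qquad r=\min(p,2).
$$
Primes on exponents denote conjugates.

We use the following known facts. Dimension of a metric space means covering dimension.

**(D)** (See [8].) *Let $Y$ be a separable metric space. Its dimension is at most its Hausdorff dimension, and is at most $D$ if $Y$ is a countable union of closed sets of dimension at most $D$. If $\dim Y\le D$, then every open cover of $Y$ has an open refinement in which each point lies in at most $D+1$ sets, and every continuous map from a closed subset of $Y$ to $S^D$ extends continuously to $Y$.*

**(S)** (See [3].) *In $L_p$, $1<p<\infty$,*
$$
\tfrac12\left(\|f+g\|^r+\|f-g\|^r\right)\le\|f\|^r+p\|g\|^r .
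$$

**(W)** (Whitney's inequality; see [5].) *Given a cube $Q\subset\mathbb R^d$, $1\le p<\infty$, an integer $L\ge1$ and $h_0>0$, there is $K$ such that each $f\in L_p(Q)$ has a polynomial $P$ of total degree less than $L$ with*
$$
\|f-P\|_{L_p(Q)}\le K\sup_{|h|\le h_0}\|\Delta_h^Lf\|_{L_p(Q\cap(Q-Lh))}.
$$

## 3. Non-existence of piecewise continuous near-best approximations

To handle arbitrary pieces we use Kuratowski's device for extending relatively open sets. The distance to the empty set is taken to be infinite.

**Lemma 3.1.** *Let $F$ be a subset of a metric space and let $\delta>0$. For $V$ relatively open in $F$, put*
$$
V^+=\{x:\operatorname{dist}(x,V)<\min(\delta,\operatorname{dist}(x,F\setminus V))\}.
$$
*Then $V^+$ is open and contains $V$. If $x\in V_1^+\cap\dots\cap V_j^+$, then $V_1\cap\dots\cap V_j$ contains a point within $\delta$ of $x$.*

**Proof.** The first assertion is immediate. For the second, $\operatorname{dist}(x,F)$ is smaller than $\delta$ and than every $\operatorname{dist}(x,F\setminus V_i)$. Choose a point of $F$ whose distance from $x$ has the same property. It belongs to every $V_i$. □

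The first theorem applies when every approximant nearly misses at least one of $N$ coordinates.

**Theorem 3.2.** *Let $X$ be a normed space, $Y\subseteq X$, $A,B\ge1$, $1<q<\infty$ and $0<\eta<1/(2N(A+3))$. Suppose that $x_1,\dots,x_N\in X$ and $\ell_1,\dots,\ell_N\in X^*$ satisfy:*

(a) *$\|x_i\|\le A$ and $|\ell_i(x_j)-\delta_{ij}|\le\eta$ for all $i,j$;*

(b) *$\|\sum_{i\in I}\ell_i\|\le B|I|^{1-1/q}$ for all $I\subseteq\{1,\dots,N\}$;*

(c) *for each $y\in Y$ there is $i$ with $|\ell_i(y)|\le\eta\|y\|$.*

*Then for every $k$-piecewise continuous $\phi:\operatorname{conv}\{x_1,\dots,x_N\}\to Y$ there is $x$ with*
$$
\|x-\phi(x)\|\ge\kappa:=\frac{(N/k)^{1/q}}{2BN}.
$$

**Proof.** Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^N$, with the $\ell_1$ metric. Put $x(\lambda)=\sum\lambda_ix_i$ and $y(\lambda)=\phi(x(\lambda))$, and let $F_1,\dots,F_k$ be pieces for $y$. Suppose that $\|x(\lambda)-y(\lambda)\|<\kappa$ throughout. Then $\|y(\lambda)\|<A+1$, so by (c) the sets
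$$
V_{ij}=\{\lambda\in F_j:|\ell_i(y(\lambda))|<\eta(A+1)\}
$$
cover $\Sigma$. Extend them by Lemma 3.1, with $F=F_j$ and $\delta=\eta$.

A partition of unity subordinate to the $N$ open sets $\bigcup_jV_{ij}^+$ is a continuous map $\Sigma\to\Sigma$. By Brouwer's theorem it has a fixed point $\lambda$. The support of $\lambda$ therefore splits into disjoint sets $I_1,\dots,I_k$ with $\lambda\in V_{ij}^+$ for $i\in I_j$.

For each non-empty $I_j$, Lemma 3.1 gives $\mu_j\in\bigcap_{i\in I_j}V_{ij}$ within $\eta$ of $\lambda$. By (a),
$$
\ell_i\big(x(\mu_j)-y(\mu_j)\big)\ge\lambda_i-(A+3)\eta\qquad(i\in I_j).
$$
Sum over $i\in I_j$ and over $j$, and use (b) and Hölder's inequality:
$$
1-N(A+3)\eta\le B\kappa\sum_j|I_j|^{1-1/q}\le B\kappa\,k^{1/q}N^{1-1/q}=\tfrac12 .
$$
This contradicts the choice of $\eta$. □

When $Y$ is much larger than $Z$, we use its dimension instead. The argument is in the tradition of the lower bounds for nonlinear widths [6].

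**Lemma 3.3.** *Let $Y$ be a separable metric space of dimension at most $D$, and let $T:Y\to\mathbb R^N$ be continuous, where $N>k(D+1)$. If $w:S^{N-1}\to Y$ is $k$-piecewise continuous, then $\inf_\lambda\lambda\cdot T(w(\lambda))\le0$.*

**Proof.** Suppose that the infimum is $\delta>0$. By (D), cover $Y$ by non-empty open sets $U$ with $\operatorname{diam}T(U)<\delta$, each point lying in at most $D+1$ of them. Choose $y_U\in T(U)$. If $F_1,\dots,F_k$ are the pieces, the open sets
$$
(F_j\cap w^{-1}(U))^+\cap\{\lambda:\lambda\cdot y_U>0\}
$$
cover the sphere. By Lemma 3.1, each point lies in at most $k(D+1)$ of them.

Take a partition of unity $(\pi_{U,j})$ subordinate to a finite subcover, and put $\Psi=\sum\pi_{U,j}y_U$. Since $\lambda\cdot\Psi(\lambda)>0$, the map $\Psi/|\Psi|$ is homotopic to the identity of the sphere and hence is onto. But its values lie in finitely many subspaces of dimension at most $k(D+1)<N$, a contradiction. □

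**Theorem 3.4.** *Let $X$ be a smooth, uniformly convex Banach space, let $G\subseteq X$, and let $Y\subseteq X$ be separable. Let $\ell_1,\dots,\ell_N\in X^*$ be linearly independent as functions on $G$, and put $T=(\ell_1,\dots,\ell_N)$. If $Y$ or $T(Y)$ has dimension at most $D$, and $N>k(D+1)$, then*
$$
C_k(Y,\operatorname{span}_nG)>1\qquad\text{for all }n\ge1 .
$$
*In particular, this holds for every $k$ if $Y$ has finite dimension and $\operatorname{span}G$ does not.*

**Proof.** For $\lambda\in S^{N-1}$, put $\ell_\lambda=\sum\lambda_i\ell_i$. Let $x(\lambda)$ be the unit vector with $\ell_\lambda(x(\lambda))=\|\ell_\lambda\|$. It is unique and continuous in $\lambda$ by uniform convexity.

By smoothness, the derivative of $\tau\mapsto\|x(\lambda)+\tau g\|$ at zero is $\ell_\lambda(g)/\|\ell_\lambda\|$. This is non-zero for some $g\in G$. Compactness gives
$$
\rho:=\max_\lambda\|x(\lambda)-\operatorname{span}_nG\|<1 .
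$$
If $\phi:x(S^{N-1})\to Y$ is $k$-piecewise continuous, Lemma 3.3, applied in $Y$ or in $T(Y)$, gives $\inf_\lambda\ell_\lambda(\phi(x(\lambda)))\le0$. Since $\|\ell_\lambda\|$ is bounded away from zero, $\sup_\lambda\|x(\lambda)-\phi(x(\lambda))\|\ge1$. Thus every admissible $C$ has $C\rho\ge1$.

For the last assertion, the Hahn–Banach theorem supplies suitable functionals for every $N$. □

For countable dictionaries and continuous maps there is an explicit bound, with no condition on the norm.

**Theorem 3.5.** *Let $G$ be a finite or countable subset of a normed space $X$, let $n\ge1$, and put $Z=\operatorname{span}_nG$. If $E$ is spanned by $n+1$ linearly independent members of $G$, then*
$$
C_1(Z,Z)\ge d(E,\ell_\infty^{n+1}).
$$

**Proof.** Let $g_0,\dots,g_n$ be these members, and write $d_E=d(E,\ell_\infty^{n+1})$. Choose $e_i\in E^*$ of norm one, vanishing on $g_j$ for $j\ne i$. The map $T=(e_0,\dots,e_n):E\to\ell_\infty^{n+1}$ has norm one, so $\|(T^*)^{-1}\|\ge d_E$. After changing signs of the $e_i$, we obtain $a_i\ge0$ with $\sum a_i=1$ and $\|\sum a_ie_i\|\le1/d_E$.

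Consider the simplex
$$
\Sigma=\Big\{x\in E:\ e_i(x)\ge0\text{ for all }i,\ \sum e_i(x)=1\Big\}.
$$
Each $\ker e_i$ lies in $Z$. Hence $\partial\Sigma\subseteq Z$, and
$$
\|x-Z\|\le\min_ie_i(x)\le\sum a_ie_i(x)\le\|x\|/d_E\qquad(x\in\Sigma).\tag{2}
$$

Let $\phi:\Sigma\to Z$ be continuous and satisfy (1). We claim that $\phi$ has a zero if $\varepsilon$ is small. Extend $(e_1-e_0,\dots,e_n-e_0)$ to a bounded linear map $Q:X\to\mathbb R^n$. It takes $\Sigma$ bijectively onto a simplex with zero in its interior. For small $\varepsilon$ we have $|Q\phi(x)-Qx|<|Qx|$ on $\partial\Sigma$. Therefore $Q\phi/|Q\phi|:\partial\Sigma\to S^{n-1}$ is homotopic to a homeomorphism and does not extend to $\Sigma$.

If $\phi$ had no zero, $u=\phi/\|\phi\|$ would map $\Sigma$ into $Z_1=\{z\in Z:\|z\|=1\}$. This set is a countable union of compact spheres of dimension at most $n-1$. By (D), the map $z\mapsto Qz/|Qz|$ extends from $u(\partial\Sigma)$ to $Z_1$. Composing with $u$ gives the forbidden extension. This proves the claim.

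At a zero $x$ of $\phi$, (1) and (2) give $\|x\|\le C\|x\|/d_E+\varepsilon$. The norm is bounded away from zero on $\Sigma$, so letting $\varepsilon\to0$ yields $C\ge d_E$. □

The upper bound in the next result is a form of soft thresholding [7].

**Corollary 3.6.** *In Theorem 3.5, let $X=L_p$. Then $C_1(Z,Z)\ge(n+1)^{1/p}$ for $2\le p<\infty$, and $C_1(Z,Z)\ge\sqrt{(n+1)/2}$ for $1\le p\le2$. On the other hand, if $1<p<\infty$ and $G$ is a sequence of disjointly supported unit vectors, then*
$$
C_1(\operatorname{span}_mG,\operatorname{span}_nG)^p\le1+\frac n{m-n+1}\qquad(m\ge n).\tag{3}
$$
*In particular, the bound $(n+1)^{1/p}$ is best possible for $p\ge2$.*

**Proof.** An isomorphism of distortion $K$ from $\ell_\infty^{n+1}$ onto $E$ gives $y_0,\dots,y_n\in E$ with $\|y_i\|\ge1$ and $\|\sum\pm y_i\|\le K$ for all signs. Average the $p$th powers over the signs. For $p\ge2$ this gives
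$$
K^p\ge\int\Big(\sum y_i^2\Big)^{p/2}\ge n+1.
$$
For $p\le2$, Khinchine's inequality with constant $1/\sqrt2$ [18] and the reverse Minkowski inequality give $\sqrt2K\ge\|(\sum y_i^2)^{1/2}\|\ge\sqrt{n+1}$.

For (3), let $\Omega_i$ be the support of $g_i$. Given $f$, let $c_i$ minimize $\int_{\Omega_i}|f-cg_i|^p$, and let $e_i(c)$ be the excess of this integral over its minimum. Put $a_i=e_i(0)$, and let $\tau$ be the $(m+1)$st largest of the $a_i$. Let $b_i$ be the unique number between $0$ and $c_i$ with $e_i(b_i)=\min(a_i,\tau)$.

Then $\phi(f)=\sum b_ig_i$ has at most $m$ non-zero terms. Each $b_i$ is continuous in $f$, and $|b_i|\le2\|f\|_{L_p(\Omega_i)}$, so $\phi$ is continuous. Let $\rho\ge0$ be $\|f\|^p$ minus the sum of the $m+1$ largest $a_i$. Then
$$
\|f-\phi(f)\|^p=\rho+(m+1)\tau,\qquad\|f-\operatorname{span}_nG\|^p\ge\rho+(m+1-n)\tau,
$$
which proves (3). □

For finite $G$, this replaces the factor "sufficiently close to one" of [9] by one that grows with $n$, uniformly in $G$. The case $n=1$, $p=2$ shows that the factor $\sqrt2$ obtained in [9] for two coordinate axes is optimal.

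## 4. Application to neural networks

We begin with linearly independent parametrized families, the setting of the applications in [9].

**Theorem 4.1.** *Let $\Omega\subseteq\mathbb R^d$ be measurable and $1<p<\infty$. Let $G=\{g_a:a\in\mathcal A\}\subset L_p(\Omega)$ be an infinite linearly independent family, depending continuously on a parameter in a $\sigma$-compact set $\mathcal A\subseteq\mathbb R^D$. Then*
$$
C_k(\operatorname{span}_mG,\operatorname{span}_nG)>1\qquad\text{for all }k,m,n\ge1 .
$$

**Proof.** Take $j\le m$ disjoint compact sets $\mathcal A_1,\dots,\mathcal A_j\subseteq\mathcal A$ and an integer $l\ge1$. By independence, $(w_i,a_i)_{i\le j}\mapsto\sum w_ig_{a_i}$ is injective on the compact set where $a_i\in\mathcal A_i$ and $1/l\le|w_i|\le l$. Its image is therefore compact and has dimension at most $m(D+1)$. Countably many such images, together with $\{0\}$, cover $\operatorname{span}_mG$. Apply (D) and Theorem 3.4. □

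Theorem 3.4 also applies whenever $Y$ has a locally Lipschitz parametrization by finitely many real parameters, because $Y$ then has finite Hausdorff dimension. This includes Gaussian radial-basis-function networks. On bounded domains it includes networks of any fixed depth and width with locally Lipschitz activations.

We now turn to quantitative bounds. For the rest of this section assume the following:

- $d\ge2$, $1<p<\infty$, and $\Omega\subset\mathbb R^d$ is bounded and measurable with non-empty interior;
- $\psi:\mathbb R\to\mathbb R$ is measurable and is not almost everywhere equal to a polynomial;
- $|\psi(t)|\le\mathrm{const}\,(1+|t|)^a$ for some integer $a\ge0$.

Let $G_\psi=\{\psi(v\cdot x+b):v\in\mathbb R^d,\ b\in\mathbb R\}$. Unmarked norms of functions on $\mathbb R^d$ are taken in $L_p(\Omega)$. After a translation and dilation, $\Omega$ contains the ball of radius $4\sqrt d$ about zero and lies in the ball of some radius $R$ about zero.

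The proof counts the units that a network must spend in a given direction to escape from a compact set. We first show that finitely many suffice.

**Lemma 4.2.** *There are univariate functions $f_j$, each a linear combination of $a+3$ functions $\psi(vt+b)$, which tend weakly to zero in $L_p[-R,R]$ and have norm one in $L_p[-1,1]$.*

**Proof.** The distributional derivative $\psi^{(a+2)}$ is non-zero. Hence $f=\Delta_h^{a+2}\psi$ is not almost everywhere zero for some $h>0$. The function $\mu(\rho)=\|f\|_{L_p[-\rho,\rho]}$ is non-decreasing, eventually positive and $O(\rho^{a+1})$. So there are $\rho_j\to\infty$ with $0<\mu(R\rho_j)\le R^{a+2}\mu(\rho_j)$.

Put $f_j(t)=\rho_j^{1/p}f(\rho_jt)/\mu(\rho_j)$. These functions have norm one on $[-1,1]$ and bounded norms on $[-R,R]$. For smooth compactly supported $\chi$,
$$
\int f_j\chi=\frac{\rho_j^{1/p}}{\mu(\rho_j)}\int\psi(\rho_jt)\,\Delta_{-h/\rho_j}^{a+2}\chi(t)\,dt=O(\rho_j^{1/p-2}).
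$$
Weak convergence follows. □

Let $\mathcal T(l,\nu)$ consist of the univariate functions
$$
\sum_{i=1}^lw_i\psi(v_it+b_i)+P(t),\qquad\deg P\le\nu .
$$
Call $l\ge0$ *tame* if, for every $\nu$ and all non-degenerate compact intervals $J\subset\operatorname{int}J'$, the set
$$
\{f\in\mathcal T(l,\nu):\|f\|_{L_p(J')}\le1\}
$$
is relatively compact in $L_p(J)$.

It suffices to check one pair of intervals. Indeed, $\mathcal T(l,\nu)$ is invariant under affine substitutions. For any other pair, the inner interval is covered by finitely many small copies of $J$ whose corresponding copies of $J'$ lie in the outer interval.

Zero is tame, and $a+3$ is not, by Lemma 4.2. **Let $s$ be the least integer that is not tame.** For the Heaviside function, for example, $s=2$.

A *ridge function* is a function $f(\xi\cdot x)$ with $|\xi|=1$ and $f$ measurable and locally bounded. Its *direction* is the line through $\xi$; a constant may be assigned any direction. Angles are measured between lines. For a unit vector $\theta$ and $0<\alpha\le\pi/2$, let $W(\theta,\alpha,m)$ be the set of sums of at most $m$ ridge functions with this property: the terms at angle less than $\alpha$ from $\theta$ are multiples of members of $G_\psi$, and there are fewer than $s$ of them.

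For each $\theta$, fix orthonormal coordinates $(t,y)$ with $t=\theta\cdot x$. Let $M_\theta z(t)$ be the mean of $z(t,y)$ over $y\in[-1,1]^{d-1}$. Then $M_\theta:L_p(\Omega)\to L_p[-1,1]$ has norm at most one and sends $f(\theta\cdot x)$ to $f$.

The next lemma is the central step. It assumes no bound on the individual terms, which may be large and nearly cancel. Separating ridge functions by differences, up to polynomials, is a known technique [1,12]. Here it is applied uniformly to groups of directions.

**Lemma 4.3.** *The set $\{M_\theta z:z\in W(\theta,\alpha,m),\ \|z\|\le1\}$ is relatively compact in $L_p[-1,1]$.*

**Proof.** Constants in this proof may depend on $m$ and $\alpha$, but not on $z$. Put $Q_j=[-j,j]^d$ in the coordinates $(t,y)$, and let $\beta=\alpha/(m+2)$ and $L=m^2$.

One of the intervals $[j\beta,(j+1)\beta)$, $1\le j\le m+1$, contains none of the angles between $\theta$ and the terms of $z$. Split $z=u+v$ at this gap, with $u$ containing the smaller angles. Then $u$ is a combination of at most $s-1$ members of $G_\psi$. Every direction of $v$ is at angle at least $\beta$ from $\theta$ and from every direction of $u$.

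*Step 1: there is a polynomial $P$ of degree less than $L$ with $\|u-P\|_{L_p(Q_3)}\le K$.*

If either sum is empty, take $P=0$. Otherwise fix $h\in\mathbb R^d$. For each pair consisting of a direction $\xi$ of $u$ and a direction $\zeta$ of $v$, write
$$
h=h'+h'',\qquad h'\cdot\xi=0,\quad h''\cdot\zeta=0,\quad|h'|,|h''|\le(1+1/\sin\beta)|h| .
$$
To do so, choose a unit vector $e\perp\zeta$ with $e\cdot\xi\ge\sin\beta$, and put $h''=(h\cdot\xi)e/(e\cdot\xi)$.

There are at most $L$ pairs. For each pair, replace one factor of $\Delta_h^L$ by the equal operator $\Delta_{h'}+S_{h'}\Delta_{h''}$, and expand. This expresses $\Delta_h^L$ as a sum of at most $2^L$ operators $U$, each a shift times a product of $L$ differences.

If, for every $\xi$, the operator $U$ contains the factor $\Delta_{h'}$ of some pair $(\xi,\zeta)$, then $Uu=0$. Otherwise there is $\xi$ such that $U$ contains the factor $\Delta_{h''}$ of $(\xi,\zeta)$ for every $\zeta$. Then $Uv=0$, so $Uu=Uz$.

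For $|h|$ below a fixed $h_0$, the values of $Uz$ on $Q_3$ involve only values of $z$ inside $Q_4$. Thus $\|\Delta_h^Lu\|_{L_p(Q_3)}\le4^L$, and (W) gives $P$.

Put $u_1=u-P$ and $v_1=v+P=z-u_1$. Both are bounded in $L_p(Q_3)$.

*Step 2: $M_\theta u_1$ lies in a fixed compact set.*

Let $\mathcal K$ be the closed convex hull in $L_p[-1,1]$ of the functions in $\mathcal T(s-1,L)$ with norm at most one on $[-3,3]$. It is symmetric, and it is compact because $s-1$ is tame. Every section $u_1(\cdot,y)$ belongs to $\|u_1(\cdot,y)\|_{L_p[-3,3]}\,\mathcal K$. Averaging over $y$ and using Hölder's inequality gives $M_\theta u_1\in K\mathcal K$.

*Step 3: $F=M_\theta v_1$ lies in a fixed compact set.*

The function $F$ is defined on $[-3,3]$ and is bounded in $L_p[-3,3]$. Choose $e_1,\dots,e_L\perp\theta$, of length at most $1/\sin\beta$, so that every direction of $v$ is orthogonal to some $\theta+e_i$. The product $\prod_i\Delta_{\tau(\theta+e_i)}$ annihilates both $v$ and $P$. With $e_I=\sum_{i\in I}e_i$, this says
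$$
\sum_{I\subseteq\{1,\dots,L\}}(-1)^{L-|I|}\,v_1(t+\tau|I|,\ y+\tau e_I)=0 .
$$
Average over $y\in[-1,1]^{d-1}$. Translating this cube by $\tau e_I$ changes it by a set of measure $O(\tau)$. Hölder's inequality therefore gives
$$
\|\Delta_\tau^LF\|_{L_p[-1,1]}\le K'\tau^{1/p'}\qquad(0<\tau\le\tau_0).
$$
Now average over $0<\tau<\sigma$, where $\sigma\le\tau_0$. It follows that $F$ is within $K'\sigma^{1/p'}$ of
$$
\sum_{j=1}^L(-1)^{j+1}\binom Lj\frac1\sigma\int_0^\sigma F(\cdot+j\tau)\,d\tau .
$$
For fixed $\sigma$, these functions are uniformly bounded and equicontinuous on $[-1,1]$. As $\sigma$ is arbitrarily small, the functions $F$ form a totally bounded set.

Since $M_\theta z=M_\theta u_1+F$, the lemma follows. □

We can now prove the main result. Write
$$
C(k,m,n)=C_k(\operatorname{span}_mG_\psi,\operatorname{span}_nG_\psi).
$$

**Theorem 4.4.** *Under the assumptions above there is $c>0$, depending only on $\psi$, $\Omega$ and $p$, such that for all $k\ge1$ and $m\ge n\ge1$:*

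(i) $C(k,m,n)>1$;

(ii) $C(k,m,n)\ge c\,(n/k)^{1/q}\,(m-n+1)^{-1/r}$;

(iii) *if $p=2$ and $n\ge a+3$, then $C(k,m,n)^2\ge1+cn/(km)$.*

**Proof.** **(i)** We use projection onto polynomials, as in Maiorov's work on ridge approximation [14]. Let $B_0\subseteq\Omega$ be the unit ball, and let $\mathcal P_\nu$ be the space of polynomials in $d$ variables of degree at most $\nu$. Take an orthonormal basis $P_1,\dots,P_N$ of $\mathcal P_\nu$ in $L_2(B_0)$, and put $\ell_i(f)=\int_{B_0}fP_i$.

These functionals are independent on $G_\psi$, by the argument of [13]. If $P\in\mathcal P_\nu$ is orthogonal to $G_\psi$, it is orthogonal to $(\psi*\chi)(\tau v\cdot x+b)$ for every smooth compactly supported $\chi$. Differentiating $j$ times at $\tau=0$ gives
$$
(\psi*\chi)^{(j)}(b)\int_{B_0}P(x)(v\cdot x)^j\,dx=0 .
$$
The first factor is non-zero for suitable $\chi$ and $b$. The powers $(v\cdot x)^j$ span all polynomials, so $P=0$.

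Averaging over the slices $B_0\cap\{\xi\cdot x=t\}$ is an orthogonal projection of $L_2(B_0)$. In coordinates adapted to $\xi$, it sends $t^jy^\gamma$ to a multiple of $t^j(1-t^2)^{|\gamma|/2}$, and to zero if $|\gamma|$ is odd. It therefore preserves $\mathcal P_\nu$ and commutes with the orthogonal projection onto $\mathcal P_\nu$. Consequently, the latter sends ridge functions to ridge polynomials.

With $T=(\ell_1,\dots,\ell_N)$, the set $T(\operatorname{span}_mG_\psi)$ thus lies in a polynomial image of $\mathbb R^D$, where $D=m(d+\nu+1)$. Its dimension is at most $D$. Since $d\ge2$, we have $N=\binom{\nu+d}d>k(D+1)$ for large $\nu$. Theorem 3.4 applies.

**(ii)** Since $s$ is not tame, there are $\nu$, $\gamma\in(0,1]$ and a sequence $f_j\in\mathcal T(s,\nu)$ such that
$$
\|f_j(\theta\cdot x)\|\le1\ \text{ for all unit }\theta,\qquad\|f_j-f_{j'}\|_{L_p[-1,1]}\ge3\gamma\quad(j\ne j').
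$$
Put $H=\dim\mathcal P_\nu$, $A=H+1$ and $B=2p'/\gamma$. These numbers do not depend on $k,m,n$.

If $n<16s(H+2)$ or $m>5n/4$, then (ii) follows from (i) for small $c$. Assume that neither holds, and put
$$
N=\lfloor m/s\rfloor+1,\qquad g=N+H-\lfloor n/s\rfloor .
$$
Then $1\le g\le(m-n)/s+H+2$, and hence
$$
4g\le N,\qquad g\le(H+2)(m-n+1).\tag{4}
$$
Fix $0<\eta<1/(2N(A+3))$. Choose $\alpha>0$ and unit vectors $\theta_1,\dots,\theta_{N+H}$ with mutual angles at least $2\alpha$. Write $W_i=W(\theta_i,\alpha,m)$.

*The functionals.* We construct successively $u_i=f_{j_i}(\theta_i\cdot x)$ and $\ell_i\in L_p(\Omega)^*$ such that
$$
\ell_i(u_i)=1,\qquad|\ell_i(z)|\le\frac\eta A\|z\|\quad(z\in W_i),\qquad\|\ell_I\|^{q'}\le2p'\gamma^{-q'}|I|,\tag{5}
$$
where $\ell_I=\sum_{i\in I}\ell_i$.

At stage $i$, choose for each $I\subseteq\{1,\dots,i-1\}$ a unit vector $e_I$ with $\ell_I(e_I)=\|\ell_I\|$. Let $E\subset L_p[-1,1]$ be spanned by the functions $M_{\theta_i}e_I$ and a finite $(\gamma\eta/A)$-net of the set in Lemma 4.3 for $\theta_i$.

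Some $f_{j_i}$ is at distance at least $\gamma$ from $E$. Otherwise the finite-dimensional space $E$ would contain an infinite bounded $\gamma$-separated set. By the Hahn–Banach theorem, there is a functional $b$ of norm at most $1/\gamma$ that vanishes on $E$ and has $b(f_{j_i})=1$. Put $\ell_i=b\circ M_{\theta_i}$.

The first two conditions in (5) hold by construction. Since $\ell_i(e_I)=0$, we have $\|\ell_I-\ell_i\|\ge\|\ell_I\|$. Inequality (S) in $L_{p'}$ then gives
$$
\|\ell_I+\ell_i\|^{q'}\le\|\ell_I\|^{q'}+2p'\gamma^{-q'},
$$
which proves the third.

*The targets.* Write $u_i=z_i+P_i$ with $z_i\in\operatorname{span}_sG_\psi$ and $P_i\in\mathcal P_\nu$. Among the $P_i$, choose a basis $\{P_l:l\in\Lambda\}$ of their span whose determinant has maximal absolute value; take $\Lambda$ empty if they all vanish. Then $|\Lambda|\le H$, and Cramer's rule gives $P_i=\sum_{l\in\Lambda}a_{il}P_l$ with $|a_{il}|\le1$. Renumber so that $1,\dots,N\notin\Lambda$, and put
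$$
x_i=u_i-\sum_{l\in\Lambda}a_{il}u_l=z_i-\sum_{l\in\Lambda}a_{il}z_l\qquad(1\le i\le N).
$$

Since $u_j\in W_i$ for $j\ne i$, (5) implies conditions (a) and (b) of Theorem 3.2. For (c), take a network with at most $m$ units. Each unit is at angle less than $\alpha$ from at most one $\theta_i$. As $Ns>m$, some $\theta_i$ with $i\le N$ has fewer than $s$ such units. The network then belongs to $W_i$, and (5) gives (c).

*The best error.* Let $x=\sum\lambda_ix_i$ be a convex combination. By (4), there is a set $I$ of $2g$ indices with $\lambda_i\le2/N$. We remove $g$ of these terms by a choice of signs, in the manner of Maurey [16]. Repeated use of (S) gives signs $\sigma_i$ such that
$$
\Big\|\sum_{i\in I}\sigma_i\lambda_ix_i\Big\|\le\frac{2A}N(2pg)^{1/r}.
$$
After reversing all signs if necessary, at least $g$ are negative. Then $x+\sum_{i\in I}\sigma_i\lambda_ix_i$ is a combination of at most $N-g+H=\lfloor n/s\rfloor$ of the $z_i$. Hence
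$$
\|x-\operatorname{span}_nG_\psi\|\le\frac{2A}N(2pg)^{1/r}.
$$
Comparing this with Theorem 3.2, we see that every admissible $C$ satisfies
$$
C\ge\frac{(N/k)^{1/q}}{4AB(2pg)^{1/r}} .
$$
Now use $N\ge n/s$ and (4).

**(iii)** Put $N=k(m+1)+1$, and choose $\theta_1,\dots,\theta_N$ with mutual angles at least $2\alpha>0$. With $f_j$ now taken from Lemma 4.2, put
$$
u_i=2^{-(d-1)/2}f_{j_i}(\theta_i\cdot x).
$$
Let $e_i$ equal $u_i$ on the cube $[-1,1]^d$ in the coordinates of $\theta_i$, and zero elsewhere. Then $\|e_i\|=\langle e_i,u_i\rangle=1$ and $\|u_i\|\le K$, where $K\ge1$ is independent of $k,m,n$.

As $j_i\to\infty$, both $u_i$ and $e_i$ tend weakly to zero. Moreover, $\langle e_i,z\rangle$ is a fixed multiple of $\int_{-1}^1f_{j_i}M_{\theta_i}z$, and weak convergence is uniform on compact sets. Given $\eta>0$, Lemma 4.3 therefore lets us choose the $j_i$ successively so that:

- $|\langle e_i,z\rangle|\le\eta\|z\|$ on $W(\theta_i,\alpha,m)$;
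- inner products between $\{u_i,e_i\}$ and $\{u_j,e_j\}$, $i\ne j$, have modulus at most $\eta$.

Below, $o(1)$ refers to $\eta\to0$, uniformly in $\lambda\in S^{N-1}$. Put $x(\lambda)=\sum\lambda_ie_i$, so that $\|x(\lambda)\|=1+o(1)$. Let $I$ index the $n_1=\lfloor n/(a+3)\rfloor$ largest $|\lambda_i|$. Approximating by $K^{-2}\sum_{i\in I}\lambda_iu_i$ gives
$$
\|x(\lambda)-\operatorname{span}_nG_\psi\|^2\le1-\frac{n_1}{K^2N}+o(1).\tag{6}
$$

Let $C$ be admissible, and take $\phi$ satisfying (1) on $x(S^{N-1})$ with $\varepsilon=\eta$. For small $\eta$ we have $\|\phi(x(\lambda))\|\le2C+3$. A network with $m$ units belongs to $W(\theta_i,\alpha,m)$ for all but at most $m$ indices $i$.

Move each number $\langle e_i,\phi(x(\lambda))\rangle$ toward zero by $(2C+3)\eta$, stopping at zero. The resulting vector $w(\lambda)$ is $k$-piecewise continuous and has at most $m$ non-zero coordinates. Such vectors form a set of dimension $m$. Lemma 3.3 gives $\lambda$ with $\lambda\cdot w(\lambda)\le\eta$.

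At this point $\langle x(\lambda),\phi(x(\lambda))\rangle\le o(1)$, so $\|x(\lambda)-\phi(x(\lambda))\|\ge1-o(1)$. By (6), $C^2(1-n_1/(K^2N))\ge1$. Since $n_1\ge n/(2a+6)$ and $N\le3km$, assertion (iii) follows. □

## 5. Discussion

By Theorem 4.4, a method that keeps the number of units and loses at most a factor $C$ needs at least $(c/C)^qn$ continuous pieces. In $L_2$, pieces and extra units are jointly constrained by $k(m-n+1)\ge c^2n/C^2$. The factor one cannot be reached with any finite supply of either. Finiteness matters here: by separability, a map that is constant on each of countably many pieces achieves any positive additive tolerance.

For continuous maps in $L_2$ and $n\ge a+3$, we may use (ii) when $n/(m-n+1)$ is large and (iii) otherwise. This gives
$$
C(1,m,n)^2\ge1+c'\,\frac n{m-n+1}.
$$
Up to the constant $c'$, no activation in our class does better than the bound (3) for an orthonormal system. We do not claim matching upper bounds for networks. The growth in $n$ is proved for perceptrons with $d\ge2$ and, for continuous maps with $m=n$, for countable dictionaries. For the other families covered by Theorems 3.4 and 4.1, we prove only that the factor exceeds one.

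The theorem of [9] on exact best approximation allows an arbitrary linearly independent $G$. That generality cannot be kept once an additive tolerance is permitted, as the following example shows.

Take a continuous map $h$ from $\ell_2$ to its unit sphere whose values at distinct points are linearly independent; the feature map of the Gaussian kernel is one. Let $T$ be an injective compact operator on $\ell_2$ of norm one. A $\sigma$-compact subspace has empty interior, so there is a dense sequence $(v_j)$ that is linearly independent modulo the range of $T$. Let $(\pi_j)$ be a locally finite partition of unity subordinate to the open unit balls about the $v_j$, and put
$$
\phi(x)=\sum_j\pi_j(x)v_j+Th(x).
$$
Then $\phi$ is continuous, $\|x-\phi(x)\|\le2$, and $G=\phi(\ell_2)$ is linearly independent. Some restriction on $G$, such as countability or a finite number of parameters, is therefore necessary.
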